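# On the divergence of the weighted dual sequence of the entropic proximal point method in convex semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The weighted averages of the multipliers of the proximal point method with the Kullback–Leibler distance are known to converge for linear semidefinite programs, and for linearly constrained convex programs over the nonnegative orthant. It is shown that these two theorems have no common extension to convex semidefinite programming, even for polynomial data. We give a strictly feasible problem with four $2\times2$ blocks, a unique solution and a quartic objective that is convex on the cone. Its weighted dual sequence diverges for every sequence of regularization parameters with $\sum\lambda_k^{-1}=\infty$ and every starting point outside a set of codimension two. If the parameters are bounded away from zero, every dual optimal solution is a cluster point. With more blocks, and starting points in a suitable open set, the sequence follows to any prescribed accuracy a given continuous vector field on a trapping region inside a simplex of dual solutions. These quartic problems have no strictly complementary solution. Under strict complementarity, divergence is obtained for a convex quadratic objective, with special starting points and parameters that take two values.

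**Keywords** Generalized proximal point methods · Kullback–Leibler distance · Dual convergence · Ergodic convergence · Convex semidefinite programming

## 1 Introduction

The aim of this paper is to decide whether the dual convergence theory of the entropic proximal point method extends from linear to nonlinear semidefinite programming (SDP). Let $\mathcal E$ be a space of block diagonal symmetric matrices with inner product $X\bullet Y=\operatorname{tr}XY$. We consider the problem

$$(P)\qquad \min\{f(X):\ \mathcal AX=b,\ X\succeq0\},$$

where $\mathcal A$ is a linear operator on $\mathcal E$ and $f$ is a polynomial that is convex on the positive semidefinite cone. We write $\mathcal F(P)$ for the feasible set and $\mathcal F^0(P)$ for its positive definite points. All the problems that we construct satisfy the following conditions.

**(A1)** $\mathcal A$ is surjective.

**(A2)** $\mathcal F^0(P)\ne\varnothing$, and $\nabla f(X)+\operatorname{Im}\mathcal A^*$ contains a positive definite matrix for some $X\in\mathcal F(P)$.

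**(A3)** $(P)$ has a unique solution $X^*$.

The dual optimal set is the set of Lagrange multipliers of the cone constraint,

$$\mathcal F^*(D)=\{S\in\nabla f(X^*)+\operatorname{Im}\mathcal A^*:\ S\succeq0,\ S\bullet X^*=0\}.$$

Call a sequence $\{\lambda_k\}$ *admissible* if $\lambda_k>0$ and $\sum_k\lambda_k^{-1}=\infty$. Given such a sequence and $X_0\in\mathcal F^0(P)$, the method computes

$$X_{k+1}=\operatorname{argmin}\{f(X)+\lambda_kD(X,X_k):\ X\in\mathcal F(P)\},\tag{1}$$

where $D(X,Y)=X\bullet(\ln X-\ln Y)+\operatorname{tr}Y-\operatorname{tr}X$. The multipliers of the subproblems form the *dual sequence*

$$S_k=\lambda_k(\ln X_k-\ln X_{k+1})\in\nabla f(X_{k+1})+\operatorname{Im}\mathcal A^*.\tag{2}$$

With $\delta_k=\lambda_k^{-1}$ and $t_k=\sum_{j<k}\delta_j$, the *weighted dual sequence* is

$$\bar S_k=\frac1{t_{k+1}}\sum_{j=0}^k\delta_jS_j=\frac{\ln X_0-\ln X_{k+1}}{t_{k+1}}.\tag{3}$$

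If $\{S_k\}$ converges, then so does $\{\bar S_k\}$. The averages (3) are also the standard means of recovering a primal solution in the exponential multiplier method, see Tseng and Bertsekas [16] and Doljansky and Teboulle [8].

Two convergence theorems for (3) are closest to this work. Iusem and Monteiro [11] treated linearly constrained convex problems over the nonnegative orthant, that is, blocks of order one. They proved convergence to the centroid of the dual optimal set, the point that Cominetti and San Martín [5] had identified as the limit of the exponential penalty trajectory in linear programming. Ferreira, Oliveira and Silva [9] treated blocks of any order with a linear objective. Following an idea of Iusem et al. [12], they showed that $\{\bar S_k\}$ lies on the dual central path, and deduced its convergence for every admissible $\{\lambda_k\}$. They proposed their analysis as a first step toward the nonlinear case, for which the method is intended. For the unweighted multipliers in linear programming, see [6].

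There are reasons to expect the extension to hold at least for polynomial objectives. The oscillating central paths and gradient curves of convex functions in [2,7,10] rely on non-analytic data, and the recent divergence example [15] relies on a specially built mirror map. Gradient curves of analytic functions have limiting secants [14]. For a wide class of separable kernels, Bregman proximal iterates converge on subanalytic problems [4].

We prove that the extension is false. Put

$$Z(x,y)=\begin{pmatrix}1-y&x\\x&y\end{pmatrix}.$$

Our main example minimizes, over the positive semidefinite matrices with diagonal blocks $Z(x_1,y_1)$, $Z(x_2,y_2)$, $Z(z_1,w)$, $Z(z_2,w)$, the function

$$\begin{aligned}f={}&\tfrac12(y_1+y_2+x_1^2+x_2^2)^2+4\varepsilon x_1x_2(y_2-y_1)+16\varepsilon^2(y_1^2+y_2^2)\\&+\tfrac\varepsilon2\big(z_1-\varepsilon(y_1-2y_2)\big)^2+\tfrac\varepsilon2\big(z_2-\varepsilon(y_2-2y_1)\big)^2+w,\end{aligned}\tag{4}$$

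where $\varepsilon>0$ is a small fixed number. The dual optimal set is a segment. Theorem 4.1 states that $\{\bar S_k\}$ diverges for **every** admissible $\{\lambda_k\}$, provided only that $(x_1,x_2)\neq0$ at the starting point. If $\inf_k\lambda_k>0$, its cluster points fill the segment. So no rule for choosing the parameters restores convergence.

The example belongs to a family of quartic problems whose dual optimal set is a simplex. Theorem 4.2 shows that, within this family and for an open set of starting points, $\{\bar S_k\}$ can be made to follow approximately any continuous vector field on a trapping region inside the simplex. These problems lack strict complementarity. Theorem 2.1 shows that assuming it does not rescue the statement of [9], even for a quadratic objective, although there the starting point and the parameters must be specially chosen.

The mechanism in the quartic case is as follows. Near $Z(0,0)$ one has $x\approx v/\rho$, where $v$ is the off-diagonal entry of $\ln Z(x,y)$ and $\rho$ is the difference of its diagonal entries. The number $\rho$ acts on $x$ as a friction coefficient, and it accumulates the past values of $\partial f/\partial y$. The objective can therefore give different blocks different frictions, depending on the direction from which the solution is approached. This makes the direction turn forever. A second group of blocks converts the direction into multipliers of order one.

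Subsect. 1.1 collects notation and three lemmas. Sect. 2 treats the quadratic example. Sect. 3 introduces the quartic family and describes its proximal sequences. The main theorems are proved in Sect. 4, and Sect. 5 lists open questions. Two computations are left to the Appendix.

### 1.1 Notation and terminology

We use $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_1$ for the $\ell_1$ norm. The componentwise product of vectors is $x\circ x'$, and $x^2=x\circ x$. The vector of ones is $\mathbf 1$, the unit simplex of $\mathbb R^p$ is $\Delta$, and $E=\operatorname{diag}(0,1)$. A block diagonal matrix is written as the list of its blocks. For $0\neq u\in\mathbb R^p$ let

$$[u]=(|u_1|,\dots,|u_p|)/\|u\|_1\in\Delta .$$

The triangle inequality gives

$$\|[u]-[u']\|_1\le 2\|u-u'\|_1/\|u\|_1.\tag{5}$$

A block diagonal problem can be written with a single block by constraining the other entries to vanish. This leaves $X_k$, $S_k$ and $\bar S_k$ unchanged, so divergence holds in that format too.

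If $Z(x,y)\succ0$, we write

$$\ln Z(x,y)=cI+\begin{pmatrix}0&v\\v&-\rho\end{pmatrix}$$

and call $(v,\rho)$ the *logarithmic coordinates* of the block. For a variation $dZ$ of the block,

$$\ln Z\bullet dZ=2v\,dx-\rho\,dy.\tag{6}$$

**Lemma 1.1** *Let $r=(\rho^2+4v^2)^{1/2}$ and $\vartheta=\tanh(r/2)/r$, with $\vartheta=1/2$ if $r=0$. Then*

$$x=\vartheta v,\qquad 1-2y=\vartheta\rho,\qquad 0<y(1-y)-x^2=\frac1{4\cosh^2(r/2)}\le \exp(-|\rho|).$$

*In particular, $x$ has the sign of $v$, $1-2y$ has the sign of $\rho$, and $\rho x=(1-2y)v$. If $\rho\ge0$, then $|c|\le|v|+\ln2$.*

*Proof* See the Appendix. □

The next lemma is standard, see [3,8].

**Lemma 1.2** *Under* A1–A3, *the sequence* (1) *is well defined, lies in $\mathcal F^0(P)$ and satisfies* (2). *Moreover, $f(X_k)$ is nonincreasing and $X_k\to X^*$.*

*Proof* The objective in (1) is strictly convex and coercive. Its derivative from a singular feasible point toward $\mathcal F^0(P)$ is $-\infty$. So the minimizer is positive definite, and (2) is its optimality condition. Comparison with $X=X_k$ gives $f(X_{k+1})\le f(X_k)$. By convexity and (2),

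$$\begin{aligned}\delta_k\big(f(X_{k+1})-f(X^*)\big)&\le(\ln X_k-\ln X_{k+1})\bullet(X_{k+1}-X^*)\\&=D(X^*,X_k)-D(X^*,X_{k+1})-D(X_{k+1},X_k).\end{aligned}$$

Summing, $f(X_k)-f(X^*)\le D(X^*,X_0)/t_k\to0$. By A3 and convexity, the sublevel sets of $f$ in $\mathcal F(P)$ are compact. Hence $X_k\to X^*$. □

**Lemma 1.3** *Let $0<b_k\uparrow\infty$ and $c>0$. Suppose that $a_{k+1}\le a_k+c(b_{k+1}-b_k)$ for $k\ge k_0$. Then $a_k\le2cb_k$ for all large $k$. If this inequality holds at $k_0$, it holds for all $k\ge k_0$.*

*Proof* Summation gives $a_k\le(a_{k_0}-cb_{k_0})+cb_k$. □

## 2 The weighted dual sequence for a quadratic objective

In this section we show that a single block of order two is enough to break the conclusion of [11]. Take blocks of orders $2,1,1$ and the problem

$$\min\big\{w+\tfrac18(\zeta-1+2z)^2:\ X=(Z(z,w),\,w,\,\zeta)\succeq0\big\}.\tag{7}$$

Its two linear constraints say that the first block has trace one and that its $(2,2)$ entry equals the second block. Conditions A1–A3 hold, with $X^*=(Z(0,0),0,1)$. For A2, take $\zeta$ large and add a large multiple of $I$ to the first block of the gradient. The dual optimal set is

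$$\{((1-\sigma)E,\ \sigma,\ 0):\ 0\le\sigma\le1\}.$$

Its points with $0<\sigma<1$ are strictly complementary to $X^*$.

**Theorem 2.1** *Let $X_0\in\mathcal F^0(P)$ satisfy $(\ln Z(z_0,w_0))_{12}=\ln\zeta_0>0$. For every admissible $\{\lambda_k\}$, the weighted dual sequence of* (7) *satisfies*

$$\bar S_{k-1}-((1-\kappa_k)E,\ \kappa_k,\ 0)\to0,\qquad \kappa_k=\frac2{t_k}\sum_{j<k}\ln\Big(1+\frac{\delta_j}4\Big).$$

*In particular, for constant $\lambda_k$ the limit depends on the constant, and $\{\bar S_k\}$ diverges for a suitable sequence with $\lambda_k\in\{1,2\}$.*

*Proof* Let $(u_k,\nu_k)$ be the logarithmic coordinates of the first block. By (2) and (6),

$$u_k-u_{k+1}=\ln\zeta_k-\ln\zeta_{k+1}=\tfrac14\delta_k(\zeta_{k+1}-1+2z_{k+1}),$$

$$\nu_k-\ln w_k=t_k+\nu_0-\ln w_0.\tag{8}$$

Hence $u_k=\ln\zeta_k$ for all $k$, and

$$u_k=u_{k+1}+\tfrac14\delta_k\big(\exp(u_{k+1})-1+2z_{k+1}\big).$$

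The right side has the sign of $u_{k+1}$, so all $u_k$ are positive. Since $X_k\to X^*$, we have $u_k\to0$. Lemma 1.1 then gives $\nu_k\to\infty$ and $z_k/u_k=(1-2w_k)/\nu_k\to0$. Therefore $u_k/u_{k+1}=1+\frac14\delta_k(1+o(1))$. Taking logarithms and summing,

$$-2\ln u_k=\kappa_kt_k+o(t_k).$$

By (8), $\ln\nu_k=o(t_k)$, so also $-\ln z_k^2=\kappa_kt_k+o(t_k)$. For large $k$, Lemma 1.1 gives

$$z_k^2\le w_k\le2\big(z_k^2+\exp(-\nu_k)\big).$$

The first inequality yields $-\ln w_k\le\kappa_kt_k+o(t_k)$. Since $\kappa_k\le1/2$, it follows from (8) that $\nu_k\ge\kappa_kt_k-o(t_k)$. The second inequality now yields $-\ln w_k=\kappa_kt_k+o(t_k)$, and so $\nu_k=(1-\kappa_k)t_k+o(t_k)$. The other terms of $\ln X_k$ are bounded, and (3) gives the formula.

If $\lambda_k\equiv\lambda$, then $\kappa_k=2\lambda\ln(1+1/(4\lambda))$. Now let $\lambda_k$ alternate between $1$ and $2$ on runs whose lengths, divided by the total length of the preceding runs, tend to infinity. Then $\{\kappa_k\}$ has the distinct cluster points $2\ln(5/4)$ and $4\ln(9/8)$. □

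In this example the starting point lies on a hypersurface, and the oscillation comes from the parameters. The next two sections remove both restrictions.

## 3 Primal and dual sequences for quartic objectives

In this section we attach an SDP problem to a cubic vector field. We prove that the direction from which $X_k$ approaches $X^*$ moves along this field, and that it determines $\bar S_k$ up to a small error.

The *data* are integers $d,p\ge2$, a map $M:\mathbb R^d\to\mathbb R^d$ whose components are quadratic forms, a quartic form $\Pi$ on $\mathbb R^d$, and a matrix $L\in\mathbb R^{p\times d}$. They define a cubic field and its tangential part on the unit sphere,

$$W(x)=x\circ M(x)+\nabla\Pi(x),\qquad W^\perp(e)=W(e)-\big(e^TW(e)\big)e.$$

The feasible matrices are

$$X=\big(Z(x_1,y_1),\dots,Z(x_d,y_d),\,Z(z_1,w),\dots,Z(z_p,w)\big)\succeq0.$$

Thus the linear constraints say that each block has trace one and that the last $p$ blocks have the same $(2,2)$ entry. Let $K$ be the maximum over $\|x\|=1$ of the squared operator norm of the Jacobian $M'(x)$. Put

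$$T=\mathbf 1^Ty+\|x\|^2,\qquad\varphi(x,y)=(y-x^2)^TM(x)-4\Pi(x).$$

Problem $(P_\varepsilon)$ is the minimization of

$$f=\tfrac12T^2+\varepsilon\varphi(x,y)+\tfrac12K\varepsilon^2\|y\|^2+\tfrac12\varepsilon\|z-\varepsilon Ly\|^2+w.\tag{9}$$

To regard $f$ as a function on $\mathcal E$, we read $x_i,y_i,z_j$ from the $(1,2)$ and $(2,2)$ entries of their blocks, and $w$ from block $d+1$.

From now on, $C$ denotes constants that depend **only on the data**, and $O(a)$ is a quantity of norm at most $Ca$. These constants do not depend on $\varepsilon$, $k$, $X_0$ or $\{\lambda_k\}$. We assume that $\varepsilon$ is below a positive threshold that also depends only on the data.

**Proposition 3.1** *The function* (9) *is convex on the cone, and $f\ge T^2/4+w$ on the feasible set. Conditions* A1–A3 *hold, every block of $X^*$ is $Z(0,0)$, and*

$$\mathcal F^*(D)=\{S(\sigma):\sigma\in\Delta\},\qquad S(\sigma)=(0,\dots,0,\sigma_1E,\dots,\sigma_pE).$$

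*Proof* Convexity is proved in the Appendix. For $y\ge0$ we have $|\varphi|\le CT^2$, which gives the lower bound. Since $z_j^2\le w(1-w)$, the only feasible zero of $f$ is $x=y=0$, $z=0$, $w=0$. The constraints are independent, $I/2$ is feasible and $I\in\operatorname{Im}\mathcal A^*$. So A1–A3 hold.

The set $\nabla f(X^*)+\operatorname{Im}\mathcal A^*$ consists of the matrices $S(\sigma)$ with $\sum_j\sigma_j=1$, plus an arbitrary multiple of $I$ in each block. Positivity and complementarity force these multiples to vanish and $\sigma$ to be nonnegative. □

*Remark 3.1* The polynomial (9) need not be convex outside the cone, but this plays no role. If $M\ne0$, the Appendix shows that $\nabla f$ is constant on every feasible segment along which $f$ is affine. Hence the maximum of the tangent planes of $f$ at feasible points is a convex function on all of $\mathcal E$ with the same value and gradient as $f$ at every feasible point.

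For $X\in\mathcal F^0(P)$, let $(v,\rho)\in\mathbb R^d\times\mathbb R^d$ collect the logarithmic coordinates of the first $d$ blocks, and $(u,\nu)\in\mathbb R^p\times\mathbb R^p$ those of the last $p$. Put

$$m=\mathbf 1^T\nu,\qquad\tilde\rho=\rho-2\varepsilon L^Tu,\qquad\omega=\sqrt{w(1-w)}.$$

**Lemma 3.1** *If $w<1/2$, then $\nu>0$ and $|z_j|\le\omega\le(\|u\|_1+p)/m$. If $w\le1/4$ and $u\ne0$, then $\|\nu/m-[u]\|_1\le4p/\|u\|_1$.*

*Proof* Lemma 1.1 gives $\nu_j>0$, $|z_j|\le\omega\le|z_j|+\exp(-\nu_j/2)$ and $\nu_j|z_j|=(1-2w)|u_j|$. Since $\nu_j\exp(-\nu_j/2)\le1$,

$$(1-2w)|u_j|\le\nu_j\omega\le(1-2w)|u_j|+1.$$

Summing over $j$ gives the first claim. For the second, apply (5) to the vectors $(|u_1|,\dots,|u_p|)$ and $\omega\nu/(1-2w)$. □

A subscript $k$ will denote the value at $X_k$. Taking the inner product of (2) with the feasible variations and using (6), we get

$$v_{k+1}=v_k-\delta_k\big(T_{k+1}x_{k+1}+\tfrac12\varepsilon\nabla_x\varphi(x_{k+1},y_{k+1})\big),\tag{10}$$

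$$u_{k+1}=u_k+\tfrac12\varepsilon\delta_k(\varepsilon Ly_{k+1}-z_{k+1}),\tag{11}$$

$$\tilde\rho_{k+1}=\tilde\rho_k+\delta_k\big(T_{k+1}\mathbf 1+\varepsilon M(x_{k+1})+K\varepsilon^2y_{k+1}\big),\tag{12}$$

$$m_{k+1}=m_k+\delta_k.\tag{13}$$

In (12), the contribution of $\|z-\varepsilon Ly\|^2$ has been absorbed into $\tilde\rho$ by means of (11).

To treat all admissible parameters at once, we measure time by the accumulated values of $T$. Fix $s_0>0$ and define

$$s_{k+1}=s_k+\delta_kT_{k+1},\qquad h_k=\frac{s_{k+1}-s_k}{s_{k+1}}.$$

However large $\delta_k$ is, $0<h_k<1$. When $v_k\neq0$, put

$$e_k=v_k/\|v_k\|,\qquad a_k=\|v_k\|/s_k.$$

Our estimates will hold for large $k$ whenever $x_0\ne0$. For the following starting points they will hold from $k=0$.

**Definition 3.1** A point $X_0\in\mathcal F^0(P)$ is *prepared* if, for some $s_0>\varepsilon^{-4}$,

$$f(X_0)<\varepsilon^4/4,\qquad\|v_0\|>1,\qquad m_0>s_0^3,$$

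$$\big\|\tilde\rho_0-s_0\big(\mathbf 1+\tfrac12\varepsilon M(e_0)\big)\big\|<1,\qquad\big\|u_0-\tfrac14\varepsilon^2s_0Le_0^2\big\|<1.$$

For a prepared point we use this $s_0$. Otherwise we take $s_0=1$.

**Lemma 3.2** *The prepared points form an open subset of $\mathcal F^0(P)$. For each unit vector $e$ there is a prepared point with $e_0=e$.*

*Proof* The inequalities are strict, so the set is open. Every value of $(v,\rho,u,m)$ is attained in $\mathcal F^0(P)$. Indeed, by (6), it is attained at the minimizer over $\mathcal F(P)$ of

$$X\bullet\ln X-(2v^Tx-\rho^Ty+2u^Tz-mw).$$

Choose $v_0=2e$, $m_0=2s_0^3$, and $u_0,\rho_0$ so that the last two norms in Definition 3.1 vanish. Let $s_0\to\infty$. Every component of $\rho_0$ tends to $+\infty$, so $x_0,y_0\to0$ by Lemma 1.1. Since $m_0>0$ we have $w_0<1/2$, and Lemma 3.1 gives $z_0,w_0\to0$. Thus $f(X_0)\to0$, and $X_0$ is prepared for large $s_0$. □

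For the rest of this section, $x_0\neq0$ and $\{\lambda_k\}$ is admissible. The index $k_0$ may depend on $\varepsilon$, $X_0$ and $\{\lambda_k\}$, and will be increased finitely many times. It is part of each statement that **$k_0=0$ is allowed when $X_0$ is prepared**. Whenever Lemma 1.3 is used, its initial inequality follows in that case from Definition 3.1, after enlarging $C$ if necessary, because $1<\varepsilon^4s_0$.

**Proposition 3.2** *We have $s_k\to\infty$, and $v_k\ne0$ for all $k$. For $k\ge k_0$:*

(i) *$T_k\le\varepsilon^2$, $w_k\le\varepsilon^2$ and $s_k\ge\varepsilon^{-4}$;*

(ii) *$u_k=O(\varepsilon^2s_k)$, and $\rho_k=s_k(\mathbf 1+\varepsilon B_k)$ with $B_k=O(1)$;*

(iii) *$x_k=a_k\big(e_k-\varepsilon B_k\circ e_k+O(\varepsilon^2)\big)$ and $\|v_k\|\le(1-h_k)^{-3}\|v_{k+1}\|$;*

(iv) *$y_k=a_k^2\big(e_k^2+O(\varepsilon)\big)$ and $T_k=2a_k^2\big(1+O(\varepsilon)\big)$.*

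*Proof* On the feasible set, $\|y\|\le T$, $M(x)=O(T)$ and $\nabla_x\varphi=O(T\|x\|)$. Corresponding components of $z_{k+1}$ and $u_{k+1}$ have the same sign. So, for all $k\geq 0$, (10)–(12) give

$$\begin{aligned}\|u_{k+1}\|&\le\|u_{k+1}+\tfrac12\varepsilon\delta_kz_{k+1}\|\le\|u_k\|+C\varepsilon^2(s_{k+1}-s_k),\\ \|\tilde\rho_{k+1}-s_{k+1}\mathbf 1\|&\le\|\tilde\rho_k-s_k\mathbf 1\|+C\varepsilon(s_{k+1}-s_k),\\ \|v_{k+1}-v_k\|&\le\tfrac32(s_{k+1}-s_k)\|x_{k+1}\|.\end{aligned}\tag{14}$$

If $\{s_k\}$ were bounded, then $u_k,\rho_k,v_k$ would be bounded. By Lemma 1.1, the determinant of the first block would stay away from zero, contrary to $X_k\to X^*$. Hence $s_k\to\infty$. If $v_{k+1}=0$, then $x_{k+1}=0$, and $v_k=0$ by (14). Since $v_0\ne0$, no $v_k$ vanishes.

Item (i) follows from $T_k^2/4+w_k\le f(X_k)\downarrow0$ and $s_k\uparrow\infty$. Item (ii) follows from Lemma 1.3 and the first two lines of (14).

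By Lemma 1.1, $x_i=(1-2y_i)v_i/\rho_i$ in each of the first $d$ blocks. With (i) and (ii), this gives the expansion in (iii). In particular $\|x_{k+1}\|\le2a_{k+1}$, and the last line of (14) gives

$$\|v_k\|\le(1+3h_k)\|v_{k+1}\|\le(1-h_k)^{-3}\|v_{k+1}\|.$$

Since $1-h_k=s_k/s_{k+1}$, the sequence $s_k^3\|v_k\|$ is nondecreasing from $k_0$ on. So $a_k\ge c_0s_k^{-4}$ for some $c_0>0$ that depends on the sequence, and $c_0=1$ works if $X_0$ is prepared. It follows that

$$\exp(-s_k/2)\le\varepsilon a_k^2$$

for large $k$. For a prepared point this holds for all $k$, because $s^8\exp(-s/2)\le\varepsilon$ when $s\ge\varepsilon^{-4}$ and $\varepsilon$ is small. The components of $\rho_k$ are at least $s_k/2$, so Lemma 1.1 gives

$$y_k\circ(\mathbf 1-y_k)=x_k^2+O(\varepsilon a_k^2).$$

Together with (i) and (iii), this proves (iv). □

The next result says that the directions $e_k$ perform an inexact Euler scheme for $W^\perp$, with small steps of infinite total length.

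**Proposition 3.3** *Let $\alpha_k=\varepsilon h_k/(1+h_k)$. Then $0<\alpha_k\le\varepsilon$, $\sum_k\alpha_k=\infty$ and, for $k\ge k_0$,*

$$e_{k+1}=e_k+\alpha_k\big(W^\perp(e_k)+O(\varepsilon)\big).\tag{15}$$

*Proof* Since $\prod_{j<k}(1-h_j)=s_0/s_k\to0$, the series $\sum h_k$ and $\sum\alpha_k$ diverge.

In this paragraph, quantities without an index are taken at $k+1$. We have

$$\nabla_x\varphi(ax',a^2y')=a^3\nabla_x\varphi(x',y'),\qquad\nabla_x\varphi(e,e^2)=-2e\circ M(e)-4\nabla\Pi(e).$$

So Proposition 3.2(iii) and (iv) give

$$\tfrac12\nabla_x\varphi(x,y)=-Ta\big(\tfrac12e\circ M(e)+\nabla\Pi(e)+O(\varepsilon)\big).$$

Insert this and the expansion of $x$ into (10), and use $\delta_kTa=h_k\|v\|$. The result is

$$v_k=\|v\|\big((1+h_k)e-\varepsilon h_kG_k\big),\qquad G_k=B\circ e+\tfrac12e\circ M(e)+\nabla\Pi(e)+O(\varepsilon).\tag{16}$$

Thus $e_k$ is the normalization of $e_{k+1}-\alpha_kG_k$, where $G_k=O(1)$. Therefore

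$$e_{k+1}-e_k=\alpha_k\big(G_k-(e_{k+1}^TG_k)e_{k+1}+O(\varepsilon)\big).\tag{17}$$

In particular $e_{k+1}-e_k=O(\varepsilon h_k)$, and so

$$s_k\|e_{k+1}-e_k\|\le C\varepsilon(s_{k+1}-s_k).\tag{18}$$

It remains to identify $B_k$. Put $R_k=\tilde\rho_k-s_k(\mathbf 1+\frac12\varepsilon M(e_k))$. By Proposition 3.2,

$$M(x_{k+1})=T_{k+1}\big(\tfrac12M(e_{k+1})+O(\varepsilon)\big).$$

Then (12) gives

$$R_{k+1}-R_k=-\tfrac12\varepsilon s_k\big(M(e_{k+1})-M(e_k)\big)+O\big(\varepsilon^2(s_{k+1}-s_k)\big).$$

By (18), $\|R_{k+1}\|\le\|R_k\|+C\varepsilon^2(s_{k+1}-s_k)$, and Lemma 1.3 yields $R_k=O(\varepsilon^2s_k)$. Since $\rho_k-\tilde\rho_k=O(\varepsilon^3s_k)$, we obtain

$$B_k=\tfrac12M(e_k)+O(\varepsilon).$$

Hence $G_k=W(e_{k+1})+O(\varepsilon)$ in (16). Now (15) follows from (17) and $e_{k+1}-e_k=O(\varepsilon)$. □

We now pass from the direction $e_k$ to the weighted dual sequence.

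**Proposition 3.4** *For $k\ge k_0$, let $\sigma_k=\nu_k/m_k\in\Delta$. Then $\bar S_{k-1}-S(\sigma_k)\to0$ and, for $k\ge k_0$,*

$$\omega_k=O(\varepsilon^2T_k),\qquad u_k=\tfrac14\varepsilon^2s_k\big(Le_k^2+O(\varepsilon)\big).\tag{19}$$

*Proof* By Proposition 3.2, the vectors $v_k,\rho_k,u_k$ are $O(s_k)$. By Lemma 1.1, so is the coefficient $c$ of each block. Hence $\ln X_k=-m_kS(\sigma_k)+O(s_k)$. We have $s_k/t_k\to0$ because $T_k\to0$, and $m_k/t_k\to1$ by (13). The first claim follows from (3).

Put $q_k=s_k/a_k^2=s_k^3/\|v_k\|^2$. Proposition 3.2(iii) gives

$$q_k\ge(1-h_k)^9q_{k+1}\ge(1-9h_k)q_{k+1}.$$

Proposition 3.2(iv) gives $h_kq_{k+1}=\delta_kT_{k+1}/a_{k+1}^2\le3\delta_k$. So $q_{k+1}\le q_k+27(m_{k+1}-m_k)$, and Lemma 1.3 yields $q_k\le54m_k$. For a prepared point, the initial inequality is $q_0<s_0^3<m_0$.

Thus $s_k/m_k\le54a_k^2=O(T_k)$. By Lemma 3.1 and Proposition 3.2(i) and (ii),

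$$\omega_k\le(\|u_k\|_1+p)/m_k=O(\varepsilon^2s_k/m_k)=O(\varepsilon^2T_k).$$

The same bound holds for $z_k$, and (11) becomes

$$u_{k+1}-u_k=\tfrac14\varepsilon^2(s_{k+1}-s_k)\big(Le_{k+1}^2+O(\varepsilon)\big).$$

Put $Q_k=u_k-\frac14\varepsilon^2s_kLe_k^2$. Using (18), we get $\|Q_{k+1}\|\le\|Q_k\|+C\varepsilon^3(s_{k+1}-s_k)$. Lemma 1.3 gives $Q_k=O(\varepsilon^3s_k)$, which completes (19). □

## 4 Cluster points and dynamics of the weighted dual sequence

In this section we choose the data. A rotation gives divergence for all parameters, and a system with fast auxiliary variables gives prescribed dynamics.

Take $d=p=2$ and

$$M(x)=4x_1x_2(-1,1),\qquad\Pi(x)=x_1^3x_2-x_1x_2^3,\qquad L=\begin{pmatrix}1&-2\\-2&1\end{pmatrix}.$$

Then $\varphi=4x_1x_2(y_2-y_1)$ and $K=32$, so (9) is the function (4). The field is $W(x)=\|x\|^2(-x_2,x_1)$.

**Theorem 4.1** *There are absolute constants $\varepsilon_0,C>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and consider the problem with objective* (4). *This objective is convex on the cone,* A1–A3 *hold, and $\mathcal F^*(D)$ is a segment of length $\sqrt2$. Let $\{\lambda_k\}$ be any admissible sequence, and let $X_0\in\mathcal F^0(P)$ be any point whose first two blocks are not both diagonal. Then:*

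(i) *neither $\{\bar S_k\}$ nor $\{S_k\}$ converges, and every point of $\mathcal F^*(D)$ is within $C\varepsilon$ of a cluster point of $\{\bar S_k\}$;*

(ii) *if $\inf_k\lambda_k>0$, the set of cluster points of $\{\bar S_k\}$ is exactly $\mathcal F^*(D)$;*

(iii) *$X_k\to X^*$, but the secants $(X_k-X^*)/\|X_k-X^*\|$ do not converge.*

*Proof* The properties of the problem are in Proposition 3.1. By (15), we can write $e_k=(\cos\theta_k,\sin\theta_k)$ with

$$\alpha_k/2\le\theta_{k+1}-\theta_k\le2\alpha_k\le2\varepsilon$$

for large $k$. So $\theta_k\to\infty$, and $\theta_k$ comes within $2\varepsilon$ of each angle, modulo $2\pi$, infinitely often. Moreover $Le_k^2=\ell(\theta_k)$, where

$$\ell(\theta)=(3\cos^2\theta-2,\ 1-3\cos^2\theta),\qquad\|\ell(\theta)\|_1\ge1.$$

By (19), $\|u_k\|_1\to\infty$. Lemma 3.1, (5) and (19) then give

$$\sigma_k-[u_k]\to0,\qquad[u_k]=[\ell(\theta_k)]+O(\varepsilon).\tag{20}$$

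As $\cos^2\theta$ runs from $1/3$ to $2/3$, the point $[\ell(\theta)]$ covers $\Delta$. With Proposition 3.4, this shows that each point of $\mathcal F^*(D)$ is within $C\varepsilon$ of a cluster point of $\{\bar S_k\}$. For small $\varepsilon$, the two endpoints give different cluster points. So $\{\bar S_k\}$ diverges, and hence so does $\{S_k\}$. This proves (i).

Suppose that $\{\delta_k\}$ is bounded. By (11), the increments $u_{k+1}-u_k$ are bounded. Since $\|u_k\|_1\to\infty$, (5) and (20) give $\sigma_{k+1}-\sigma_k\to0$.

We have $\ell(0)=(1,-2)$ and $\ell(\pi/2)=(-2,1)$. By (19), each component of $u_k$ therefore changes sign infinitely often. Along the indices at which it changes sign, that component is bounded, so the corresponding component of $\sigma_k$ tends to zero. Both endpoints of $\Delta$ are thus cluster points of $\{\sigma_k\}$. Because the increments tend to zero, so is every point between them. Proposition 3.4 now gives (ii).

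Finally, $a_k\to0$ and $x_k=a_k(e_k+O(\varepsilon))$. By Proposition 3.2(iv) and (19), $y_k,z_k,w_k$ are $O(a_k^2)$. So the $(1,2)$ entries of the first two blocks of the secant form the vector $e_k/\sqrt2+O(\varepsilon)+o(1)$. Since $e_k$ keeps turning around the circle, (iii) follows. □

Item (iii) shows that the entropic proximal counterpart of the gradient theorem of Kurdyka, Mostowski and Parusiński [14] fails for a polynomial objective. The convex spirals of [2,7] are not analytic.

We turn to general dynamics. Let $p\ge2$, let $H$ be the affine hull of $\Delta\subset\mathbb R^p$, and let $g$ be a continuous vector field on $H$, tangent to $H$. A *trapping region* for $g$ is a compact set $\Omega=\{\beta\le0\}$ in the relative interior of $\Delta$, where $\beta:H\to\mathbb R$ is $C^1$ and $\nabla\beta^Tg<0$ on $\{\beta=0\}$.

**Theorem 4.2** *Let $\Omega$ be a trapping region for $g$, let $\beta(\sigma^0)<0$, and let $\gamma>0$. There are a problem $(P_\varepsilon)$, with dual optimal set $S(\Delta)$, and a nonempty open set $\mathcal U\subset\mathcal F^0(P)$ with the following property. For every $X_0\in\mathcal U$ and every admissible $\{\lambda_k\}$, there are times $0=\tau_0<\tau_1<\cdots$ tending to infinity, with $\tau_{k+1}-\tau_k\le\gamma$, and a continuous piecewise $C^1$ curve $\sigma:[0,\infty)\to\Omega$ such that*

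$$\|\sigma(0)-\sigma^0\|\le\gamma,\qquad\|\dot\sigma(\tau)-g(\sigma(\tau))\|\le\gamma\quad(\tau\neq\tau_0,\tau_1,\dots),$$

$$\limsup_{k\to\infty}\|\bar S_{k-1}-S(\sigma(\tau_k))\|\le\gamma.$$

*Proof* We first approximate $g$ by a system with fast auxiliary variables. This device is known from the realization of vector fields by Lotka–Volterra systems, see Kozlov and Vakulenko [13].

The map

$$\Psi(\xi)=(\xi_1^2,\dots,\xi_{p-1}^2,1)/(1+\|\xi\|^2)$$

is a diffeomorphism from the open positive orthant of $\mathbb R^{p-1}$ onto the relative interior of $\Delta$. Let $\hat\Omega,\hat\beta,\hat g,\xi^0$ be the pullbacks of $\Omega,\beta,g,\sigma^0$. Fix $\eta>0$ so small that $3\eta\|\Psi'\|\le\gamma$ on $\hat\Omega$, and $\nabla\hat\beta^T\hat g+2\eta\|\nabla\hat\beta\|<0$ on $\{\hat\beta=0\}$.

The functions $1/l$, with $l$ affine and positive on $\hat\Omega$, span a dense subspace of the continuous functions on $\hat\Omega$. Indeed, their closed span contains $1/(1-t\,a^T\xi)$ for small $|t|$. Differentiating at $t=0$ shows that it contains all powers $(a^T\xi)^n$, and hence all polynomials. So there are such functions $l_1,\dots,l_N$ and numbers $c_{ij}$ for which the field with components $\xi_i\sum_jc_{ij}/l_j(\xi)$ is within $\eta$ of $\hat g$ on $\hat\Omega$.

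Let $F$ be the vector field

$$\dot\xi_i=\xi_i\sum_{j=1}^Nc_{ij}\zeta_j,\qquad\dot\zeta_j=\Lambda\zeta_j\big(1-\zeta_jl_j(\xi)\big),$$

and consider the compact set

$$\Gamma=\{(\xi,\zeta):\ \xi\in\hat\Omega,\ |\zeta_jl_j(\xi)-1|\le\kappa\ \text{ for all }j\}.$$

Choose $\kappa\in(0,1/2)$ so that the $\xi$-part of $F$ is within $2\eta$ of $\hat g$ on $\Gamma$. The derivative of $\zeta_jl_j$ along $F$ equals $\Lambda\zeta_jl_j(1-\zeta_jl_j)$ plus a term that is bounded on $\Gamma$ independently of $\Lambda$. Fix $\Lambda$ so large that, on $\Gamma$, this derivative is negative where $\zeta_jl_j=1+\kappa$ and positive where $\zeta_jl_j=1-\kappa$.

Now $\Gamma$ is defined by finitely many $C^1$ inequalities $\beta_i\le0$, and $\nabla\beta_i^TF<0$ at the points of $\Gamma$ where $\beta_i=0$. By compactness, there is $c>0$ such that $\nabla\beta_i^TF\le-c$ on $\Gamma\cap\{\beta_i\ge-c\}$. A short step in a direction close to $F$ decreases $\beta_i$ from these points, and keeps it negative from the other points of $\Gamma$. So there is $\eta'>0$ such that

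$$Y\in\Gamma,\quad0\le\tau\le\eta',\quad\|R\|\le\eta'\quad\Longrightarrow\quad Y+\tau(F(Y)+R)\in\Gamma.\tag{21}$$

Next we choose the data. Let $d=p+N$. For $x_p>0$, define the chart $Y(x)=(\xi,\zeta)$ by $\xi_i=x_i/x_p$ for $i<p$ and $\zeta_j=x_{p+j}/x_p$. Take $\Pi=0$, $Ly=(y_1,\dots,y_p)$ and

$$M_i=x_p\sum_jc_{ij}x_{p+j}\quad(i<p),\qquad M_p=0,\qquad M_{p+j}=\Lambda\big(x_p^2-x_{p+j}\,x_pl_j(\xi)\big).$$

These are quadratic forms, because $x_pl_j(\xi)$ is linear in $x$. Direct differentiation gives $Y'(x)W(x)=x_p^2F(Y(x))$ and $Y'(x)x=0$.

The set $\Gamma'$ of unit vectors $e$ with positive $p$th component and $Y(e)\in\Gamma$ is compact. Below, the constants may also depend on $\Gamma'$, which is fixed before $\varepsilon$. Let $e^0\in\Gamma'$ correspond to $\xi=\xi^0$ and $\zeta_j=1/l_j(\xi^0)$. It is an interior point of $\Gamma'$ relative to the sphere. Let $\mathcal U$ be the set of prepared points with $e_0$ in a small open neighborhood of $e^0$ contained in $\Gamma'$. By Lemma 3.2, $\mathcal U$ is open and nonempty.

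For $X_0\in\mathcal U$, (15) holds for all $k\geq0$. Suppose that $e_k\in\Gamma'$, and put $\tau_{k+1}=\tau_k+\alpha_k(e_k)_p^2$. Taylor's formula gives

$$Y(e_{k+1})=Y(e_k)+(\tau_{k+1}-\tau_k)\big(F(Y(e_k))+O(\varepsilon)\big).$$

For small $\varepsilon$, (21) shows that the segment from $Y(e_k)$ to $Y(e_{k+1})$ lies in $\Gamma$, and so $e_{k+1}\in\Gamma'$. By induction this holds for all $k$. The numbers $(e_k)_p$ are bounded away from zero, so $\tau_k\to\infty$. Also $\tau_{k+1}-\tau_k\le\varepsilon$.

Let $\xi(\tau)$ be the piecewise affine curve whose value at $\tau_k$ is the $\xi$-part of $Y(e_k)$. It stays in $\hat\Omega$. For small $\varepsilon$, uniform continuity of $\hat g$ gives $\|\dot\xi-\hat g(\xi)\|\le3\eta$. Then $\sigma(\tau)=\Psi(\xi(\tau))$ satisfies the first two inequalities of the theorem, provided that the neighborhood of $e^0$ is small enough.

Finally, $[Le_k^2]=\sigma(\tau_k)$, and $\|Le_k^2\|_1\ge(e_k)_p^2$ is bounded away from zero. By (19), (5) and Lemma 3.1, $\sigma_k=\sigma(\tau_k)+O(\varepsilon)+o(1)$. For small $\varepsilon$, Proposition 3.4 gives the last inequality. □

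*Remark 4.1* Take a smooth simple closed curve in the relative interior of $\Delta$, and let $\pi$ be the nearest-point map onto it. On a thin tube $\Omega$ around the curve, let $g(\sigma)$ be the unit tangent at $\pi(\sigma)$ plus $\pi(\sigma)-\sigma$, and extend $g$ continuously. The tube is a trapping region, and for small $\gamma$ the curves in Theorem 4.2 run around it forever. So the cluster set of $\{\bar S_k\}$ can be made arbitrarily close, in the Hausdorff distance, to any such curve of dual solutions.

## 5 Final remarks

The weighted dual sequence converges when the cone is an orthant [11] and when the objective is linear [9]. We have shown that it can diverge when both restrictions are dropped, already for blocks of order two and polynomial objectives. In Theorem 4.1 this happens for all admissible parameters and almost all starting points. The cluster points in our examples are all dual optimal. What fails is the selection of one dual solution.

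Theorem 4.2 is an approximation result: the problem depends on the accuracy $\gamma$, and the curve $\sigma$ need not stay near a single exact trajectory of $g$ for all time.

Two cases are not decided by our examples. The first is that of an analytic objective with a strictly complementary solution and constant $\lambda_k$. The quartic problems are not strictly complementary, since the first $d$ blocks of every dual solution vanish, and Theorem 2.1 needs varying parameters to produce divergence.

The second is that of a convex quadratic objective with constant $\lambda_k$. For such objectives the continuous-time method is a Euclidean subgradient flow in suitable dual variables, see Berthier and Pillaud-Vivien [1, Proposition 3.4]. This suggests that a counterexample, if one exists, needs a different mechanism.

## Appendix

*Proof of Lemma 1.1* Let

$$N=\begin{pmatrix}\rho/2&v\\v&-\rho/2\end{pmatrix}.$$

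Then $N^2=(r^2/4)I$, and $\ln Z-N$ is a multiple of $I$. Since $\operatorname{tr}Z=1$,

$$Z=\frac{\exp N}{2\cosh(r/2)}=\tfrac12I+\vartheta N.$$

This gives the formulas for $x$ and $y$. It also gives $\det Z=(2\cosh(r/2))^{-2}\le\exp(-r)$ and $c=\rho/2-\ln(2\cosh(r/2))$. If $\rho\ge0$, then $\rho\le r\le\rho+2|v|$, and therefore $-|v|-\ln2\le c\le0$. □

*Convexity of* (9). We work on the convex set $\{y\ge0\}$, which contains the cone. There $\|x\|^2\le T$ and $\nabla^2_{xx}\varphi=O(T)$. The function $f$ is linear in $w$, and $\nabla_y\varphi=M(x)$. So the second derivative of $f$ along a direction with components $(\dot x,\dot y,\dot z,\dot w)$ is

$$\begin{aligned}&(\mathbf 1^T\dot y+2x^T\dot x)^2+2T\|\dot x\|^2+\varepsilon\,\dot x^T\nabla_{xx}^2\varphi\,\dot x+2\varepsilon\,\dot y^TM'(x)\dot x\\&\qquad+K\varepsilon^2\|\dot y\|^2+\varepsilon\|\dot z-\varepsilon L\dot y\|^2.\end{aligned}$$

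By the definition of $K$,

$$|2\varepsilon\,\dot y^TM'(x)\dot x|\le2\varepsilon\sqrt K\,\|\dot y\|\,\|x\|\,\|\dot x\|\le K\varepsilon^2\|\dot y\|^2+T\|\dot x\|^2.$$

Hence the second derivative is at least $(1-C\varepsilon)T\|\dot x\|^2\ge\frac12T\|\dot x\|^2$, and $f$ is convex.

If $f$ is affine along a feasible segment, this bound and $T\ge\|x\|^2$ force $\dot x=0$. If $M\ne0$, then $K>0$, and the formula for the second derivative forces $\dot y=0$ and $\dot z=0$. Only $w$ varies along the segment, so $\nabla f$ is constant on it, as used in Remark 3.1.
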